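# Provable Low-Rank Bias Without Neural Collapse: Sharp Spectral Decay in $L^2$-Regularized Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast weight decay forces the singular values of the weight matrices of a deep nonlinear network to decay, when the data have no special structure. The activation is analytic near the origin, as tanh, GELU and SiLU are. Our bounds depend on norms, but not on the widths, the input dimension, the sample size or the batch size. First, along every bounded run of gradient descent or SGD, convergent or not, the distance of each weight matrix from rank $j$ is eventually at most $\exp(-c\log^2 j)$. This rate is optimal, including the dependence of $c$ on the weight decay. Second, at stationary points the rate improves to $\exp(-c\,j^{1/r}\log j)$, where $r$ is controlled by the Total Cluster Variation (TCV) of the features. Third, for tanh the exact worst-case rate at stationary points is $\exp(-\Theta(j^{1/(r-1)}\log j))$. Low-rank bias therefore does not require neural collapse: collapse improves the exponent of a decay that is present in any case.

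## 1 Introduction

Trained networks tolerate the removal of most singular values of their weight matrices, and weight decay is widely regarded as one cause. For nonlinear networks, the available explanations rely on additional structure or control only coarse measures of rank. Timor et al. (2023) and Jacot (2023) treat minimum-norm solutions at large depth. Mousavi-Hosseini et al. (2023) treat Gaussian inputs whose labels depend on a few directions. Kuzborskij & Abbasi-Yadkori (2025) bound an average of stable ranks at stationary points of homogeneous networks. Xu et al. (2026) obtain low-dimensional updates for smooth activations, under assumptions on how the gradient decays.

Two earlier results are closest to ours. Galanti et al. (2022) observe that a gradient on a batch of size $b$ has rank at most $b$. For SGD with step $\eta$ and weight decay $\lambda$, this gives numerical rank $O(b\log(1/\varepsilon)/(\eta\lambda))$ at precision $\varepsilon$, which is vacuous for large batches or small steps. Zangrando et al. (2024) remove the batch size by reading stationarity as a nonlinear eigenvalue equation. They bound the distance of a stationary weight matrix from rank $K$ by a multiple of $\mathrm{TCV}/\lambda$, where TCV measures the spread of the features around $K$ centroids. Deep neural collapse thus implies low rank. Their bound, however, requires stationarity, and it is small only if the features are clustered.

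This leaves open how much low-rank bias weight decay produces on its own. The elementary answer is weak. Gradients have bounded nuclear norm, which gives distance $O(j^{-1/2})$ from rank $j$, that is, numerical rank $O(\varepsilon^{-2})$.

### 1.1 Main Contributions

We give the sharp answer for smooth activations.

- In Section 3 we show that every bounded run of SGD reaches numerical rank $\exp(O(\sqrt{\log(1/\varepsilon)}))=\varepsilon^{-o(1)}$, for any data and any batches (Theorem 3.1). The underlying estimate is optimal up to an absolute constant in the exponent (Theorem 3.2).
- In Section 4 we show that the numerical rank at stationary points is polylogarithmic in $1/\varepsilon$ (Theorem 4.2). The ratio $\mathrm{TCV}/\lambda$, an error term for Zangrando et al., now bounds a dimension and need not be small (Proposition 4.3).
- Theorem 4.4 identifies the exact stationary rate for tanh networks, using a topological obstruction.

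To our knowledge, no superpolynomial rate independent of the widths, the input dimension and the sample and batch sizes was previously known for nonlinear networks on general data.

Several ingredients are classical. That the neurons of a layer follow a common vector field is central to Chizat & Bach (2018) and Maennel et al. (2018). Volume contraction through a trace bound, and the slaving of the remaining directions to finitely many modes, come from dissipative dynamics (Constantin et al., 1985). We also use Lyapunov–Schmidt reduction (Chow & Hale, 1982) and a horseshoe (Smale, 1967). Taylor expansion is used to bound linear dimension by Cohen & DeVore (2016), and to compress networks by Wang et al. (2025), whose exponent is the number of parameters per neuron.

Section 2 fixes the setting. Sections 3 and 4 state the results with proof sketches, and the appendices contain the complete proofs.

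## 2 Setting and Preliminaries

Consider the network
$$z^0=x,\qquad z^l=\sigma(W_lz^{l-1}+b_l)\quad(1\le l<L),\qquad f(\Theta,x)=W_Lz^{L-1}+b_L .$$
For a finite batch of examples $(x_i,y_i)$, with average $\mathbb E$, and a differentiable loss $\ell$, set
$$\mathcal L_\lambda(\Theta)=\mathbb E\,\ell(f(\Theta,x),y)+\tfrac\lambda2\|\Theta\|^2,\qquad\lambda>0 .$$
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $s_j$ for the $j$-th singular value. We study
$$d_j(W)=\min_{\operatorname{rank}Z\le j}\|W-Z\|\ \ge\ s_{j+1}(W).$$

The activation $\sigma$ is $C^1$, vanishes at $0$, and is analytic near $0$. Fix $\beta\ge\max(1,|\sigma'(0)|)$ such that $\sigma$ is holomorphic, with $|\sigma''|\le\beta$, on the closed disc of radius $1/\beta$. For tanh we take $\beta=2$.

Fix a hidden layer $l$ and form $A=[W_l,\ b_l,\ W_{l+1}^\top]$. Its rows $\theta_a=(w_a,v_a)$ are the *neurons*: $w_a$ contains the incoming weights and the bias, and $v_a$ the outgoing weights. Both $d_j(W_l)$ and $d_j(W_{l+1})$ are at most $d_j(A)$. Let $u_i=(z_i^{l-1},1)$, and let $g_i$ be the gradient of the $i$-th loss with respect to the preactivation of layer $l+1$. Our standing bounds are
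$$\|A\|\le R,\qquad \max_i\|u_i\|\le B,\qquad \mathbb E\|g\|\le G. \tag{1}$$
We put
$$\gamma=\beta BG,\qquad \Lambda=\gamma/\lambda,\qquad \rho_0=1/(\beta B),\qquad M=\mathbb E[gu^\top],$$
and enlarge $G$ if necessary so that $\Lambda\ge1$.

**Remark 2.1.** Suppose that $\|x_i\|\le1$, $\|\Theta\|\le R$, $\sigma$ is $\beta$-Lipschitz and $\ell$ is the cross-entropy. Then (1) holds with $B=G=2(1+\beta R)^L$, for any labels and widths. Moreover, any $\Theta$ whose objective is at most that of the zero network has $\|\Theta\|^2\le2\mathcal L_\lambda(0)/\lambda$.

**Lemma 2.2 (All neurons see the same vector field).** *Assume (1). There are a symmetric matrix $S$ and a map $\Phi$, common to all neurons of the layer, such that*
$$\nabla_{\theta_a}\mathcal L_\lambda=\lambda\theta_a+S\theta_a+\Phi(\theta_a),\qquad S=\sigma'(0)\begin{pmatrix}0&M^\top\\ M&0\end{pmatrix}.$$
*We have $\|S\|_{op}\le\gamma$ and $\|S\|_*\le2\gamma$. On the complex ball $\|\theta\|\le\rho_0$, the map $\Phi$ is holomorphic and*
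$$\|\Phi(\theta)\|\le\gamma\|\theta\|^2/\rho_0,\qquad\|D\Phi(\theta)\|_{op}\le2\gamma\|\theta\|/\rho_0 .$$

*Proof.* Freeze $u_i,g_i$ at their current values and set $\Psi(w,v)=\mathbb E[\sigma(w\cdot u)(v\cdot g)]$. The chain rule gives $\nabla_{\theta_a}\mathcal L_\lambda=\lambda\theta_a+\nabla\Psi(\theta_a)$. Write $\sigma(t)=\sigma'(0)t+\tilde\sigma(t)$. The linear part produces $S$, and $\|M\|_*\le BG$. The remainder produces $\Phi$, with $\Phi(0)=0$. The nonzero blocks of $D\Phi$ are $\mathbb E[\tilde\sigma''(w\cdot u)(v\cdot g)uu^\top]$, the block $\mathbb E[\tilde\sigma'(w\cdot u)gu^\top]$, and its transpose. Hence $\|D\Phi\|_{op}\le\beta B^2G(\|v\|+\|w\|)\le2\gamma\|\theta\|/\rho_0$. Integration gives the bound on $\Phi$. ∎

The lemma uses only that $A$ enters the loss through $W_{l+1}\sigma(W_lz+b_l)$. Theorems 3.1, 4.2 and 4.4(i) therefore also hold for such blocks inside residual networks and transformers.

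## 3 Weight Decay Yields Low Rank Throughout Training

Consider the updates
$$A_{t+1}=A_t-\eta_t\nabla_A\mathcal L^{(t)}_\lambda(\Theta_t),\qquad t_0\le t<T, \tag{2}$$
where $\mathcal L^{(t)}_\lambda$ is the objective on an arbitrary batch. This includes full-batch descent, SGD, and online learning under distribution shift. Nothing is assumed about the times before $t_0$, or about how the other parameters are updated.

**Theorem 3.1 (Superpolynomial spectral decay without convergence).** *Suppose that (1) holds at each step of (2), and that $0<\eta_t\le1/\gamma$. If*
$$j\ge\big(5\Lambda(1+\beta BR)\big)^{100}\qquad\text{and}\qquad\lambda\sum_{t=t_0}^{T-1}\eta_t\ge\log^2j,$$
*then*
$$d_j(A_T)\le2R\exp\Big(-\frac{\log^2j}{1000\log(5\Lambda)}\Big).$$

*Proof (sketch).* Cut the recent past into blocks of steps. Since $S$ has bounded nuclear norm, the linearization of each block contracts all but $O(\Lambda)$ directions. Since $\|A_t\|\le R$, all but a few neurons are small at the start of every block. A small neuron forgets its initial state and becomes a holomorphic function of its components along the uncontracted directions. This function is the same for all small neurons, so they lie close to the span of its Taylor coefficients. See Appendix B.1. ∎

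For fixed $\lambda,\beta,B,G,R$, precision $\varepsilon$ is thus reached at rank $\exp(O(\sqrt{\log(1/\varepsilon)}))$, after training time $\sum_t\eta_t=O(\log(1/\varepsilon))$. Longer training does not improve this in the worst case.

**Theorem 3.2 (The rate is optimal).** *Let $\sigma=\tanh$, $\lambda>0$ and $m\in\mathbb N$, and fix a step $0<\eta\le1/(72m\lambda)$. For all sufficiently large $j$ and every $T_0$, there are a two-layer network with square loss, an initialization with $\operatorname{rank}A_0\le m$, and a sequence of $T\ge T_0$ batches with the following properties. The bounds (1) hold throughout with $R=1$, $B=2$ and $G=18m\lambda$, so that $\Lambda=72m$. At time $T$,*
$$d_j(W_1)\ge\exp\Big(-\frac{130\log^2j}{\log(m+1)}\Big).$$

*Proof (sketch).* Suitable batches create a horseshoe near the origin, along which each neuron reads out its own sequence of symbols. Other batches multiply these symbols into a large tensor product. In $s$ cycles this creates $(m+1)^s$ independent directions, while each cycle costs only a fixed power of $j$ in amplitude. See Appendix B.2. ∎

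Since $\log(m+1)$ and $\log(5\Lambda)$ agree up to an absolute factor, the worst-case rate during training is $\exp(-\Theta(\log^2j/\log\Lambda))$.

## 4 Stationary Points: Total Cluster Variation as a Dimension

From now on the batch is the whole dataset. At a stationary point the uncontracted directions no longer change with time, and the decay is much faster.

**Definition 4.1 (Resonant rank).** The *resonant rank* of the layer is the number of singular values of $\sigma'(0)M$ that exceed $\lambda/2$.

It is at most $2\Lambda$. In the last hidden layer it is also at most the number of outputs.

**Theorem 4.2 (Stretched-exponential decay near stationarity).** *Assume (1), and let the resonant rank be at most $r$, where $r\ge1$. Put $j_0=2(16\Lambda\beta BR)^2$. For every $j\ge\max(2,4j_0)$,*
$$d_j(A)\le R\Big(\frac{j_0}{j}\Big)^{k/2}+\frac4\lambda\|\nabla\mathcal L_\lambda(\Theta)\|,\qquad k=\lfloor(j/2)^{1/r}\rfloor-1 .$$

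*Proof (sketch).* The neuron equation can be solved for its nonresonant components. This places all small neurons near one analytic manifold of dimension at most $r$. See Appendix C.1. ∎

At a stationary point this gives $d_j(A)\le C\exp(-c\,j^{1/r}\log j)$, and hence numerical rank $O(\log^r(1/\varepsilon))$.

### 4.1 The Role of Neural Collapse

Following Zangrando et al. (2024), let $\mathrm{TCV}_{K,l-1}$ be the minimum of $\mathbb E\|(z^{l-1},y)-(\bar z,\bar y)\|^2$ over partitions of the data into at most $K$ clusters. Bars denote the centroid of an example's cluster. In a feedforward network, $g_i=g(z_i^{l-1},y_i)$ for a function $g$ determined by $\Theta$.

**Proposition 4.3 (TCV bounds the resonant rank).** *If $g$ is $\kappa$-Lipschitz on the convex hull of the points $(z_i^{l-1},y_i)$, then for every $K$ the resonant rank is at most*
$$K+\frac{2\beta\kappa}{\lambda}\,\mathrm{TCV}_{K,l-1}.$$

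*Proof.* Take an optimal partition. Since $u-\bar u$ sums to zero on each cluster,
$$M=\mathbb E[g\bar u^\top]+\mathbb E\big[(g-g(\bar z,\bar y))(u-\bar u)^\top\big].$$
The first term has rank at most $K$. The second has nuclear norm at most $\kappa\,\mathrm{TCV}_{K,l-1}$. Hence $s_{K+i}(M)\le\kappa\,\mathrm{TCV}_{K,l-1}/i$ for all $i\ge1$. ∎

In particular, one may take $r=K$ as soon as $\mathrm{TCV}_{K,l-1}<\lambda/(2\beta\kappa)$. A larger TCV weakens the exponent, but the decay remains stretched-exponential.

### 4.2 The Exact Rate for tanh Networks

**Theorem 4.4 (Exact stationary rate).** *Let $\sigma=\tanh$, $\lambda>0$ and $r\ge2$.*

*(i) There are $C,c>0$, depending only on $r,\lambda,B,G,R$, such that every stationary point satisfying (1) with resonant rank at most $r$ has*
$$d_j(A)\le C\exp\big(-c\,j^{1/(r-1)}\log j\big)\qquad\text{for all }j\ge1 .$$

*(ii) There is $C_r$ such that, for all sufficiently large $j$, some two-layer network with $r$ outputs and square loss, on some finite dataset, has a stationary point with*
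$$d_j(W_1)\ge\exp\big(-C_r\,j^{1/(r-1)}\log j\big).$$
*This point has resonant rank $r$ and satisfies (1) with $R=1$, $B=2$ and $G=2r\lambda$.*

*Proof (sketch).* The solutions of the neuron equation form a compact analytic set that is symmetric about the origin. A parity argument shows that such a set cannot fill the resonant manifold. By compactness, the small neurons then lie on a hypersurface of uniformly bounded multiplicity, which saves one dimension. For (ii), we bend a sphere of stationary neurons into many dimensions using spherical harmonics. See Appendices C.2 and C.3. ∎

## 5 Conclusions

For smooth activations and bounded norms, weight decay alone makes weight matrices numerically low-rank. The worst-case tail is $\exp(-\Theta(\log^2j))$ during training and stretched-exponential at stationarity. Neural collapse enters through the exponent of the second rate.

The results have limits. The constants are not optimized and are too large to predict ranks in practical models, and those of Theorem 4.4(i) are not effective. Boundedness of the run is a hypothesis. ReLU and adaptive optimizers are not covered. Finally, Theorem 3.2 uses designed batches, and we do not know whether independent sampling gives a faster rate.

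## A Useful Results

We repeatedly use the following observation. If all but $n$ rows $\theta_a$ of $A$ lie within distances $\varepsilon_a$ of a subspace of dimension $n'$, then $d_{n+n'}(A)^2\le\sum_a\varepsilon_a^2$.

**Lemma A.1 (Holomorphic images are nearly low-dimensional).** *Let $H$ be a holomorphic map from the ball of radius $\varrho$ in $\mathbb C^p$ to $\mathbb C^D$, with $\|H\|\le h$. Let $T_k$ be its Taylor polynomial of degree $k$ at $0$. Then*
$$\|H(\xi)-T_k(\xi)\|\le2h(\|\xi\|/\varrho)^{k+1}\qquad\text{for }\|\xi\|\le\varrho/2 .$$
*For real $\xi$, the vector $\operatorname{Re}T_k(\xi)$ lies in a fixed subspace of dimension at most $\binom{p+k}{k}\le(k+1)^p$.*

*Proof.* Cauchy's estimate on the complex line through $\xi$ bounds the homogeneous term of degree $i$ by $h(\|\xi\|/\varrho)^i$. Sum over $i>k$. The subspace is spanned by the real parts of the coefficients of $T_k$. ∎

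The next lemma uses two known theorems. Every compact subanalytic set has a finite triangulation (Hardt, 1976). At every point $x$ of a real analytic set $Z$, the local Euler characteristic $\chi(Z,Z\setminus\{x\})$ is odd (Sullivan, 1971).

**Lemma A.2 (Parity obstruction).** *Let $Z=-Z\subset\mathbb R^m$ be a compact real analytic set. Then no neighbourhood of $0$ in $Z$ is the image of $(-1,1)$ under an odd homeomorphism.*

*Proof.* Suppose otherwise. The set $X=\{\xi\xi^\top:\xi\in Z\}\cong Z/\pm$ is compact and subanalytic, so we may triangulate it. Away from $0$ it is locally homeomorphic to $Z$, and its local Euler characteristic is odd. Near $0$ it is a half-interval, so its local Euler characteristic at $0$ vanishes.

At an interior point of a simplex $\Delta$, the local Euler characteristic equals $\sum_{\Delta'\supseteq\Delta}(-1)^{\dim\Delta'}$. Hence exactly one simplex, the vertex $0$, is a proper face of an odd number of simplices. The number of pairs $\Delta\subsetneq\Delta'$ is therefore odd. But this number equals $\sum_{\Delta'}(2^{\dim\Delta'+1}-2)$, which is even. ∎

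## B Spectral Decay Throughout Training

### B.1 Proof of Theorem 3.1

Measure neurons in units of $\rho_0$, so that $R$ becomes $\hat R=\beta BR$. Put $h_t=\gamma\eta_t\le1$. By Lemma 2.2, step $t$ applies to every neuron the same map
$$\theta\mapsto J_t\theta-h_t\hat\Phi_t(\theta),\qquad J_t=(1-h_t/\Lambda)I-h_t\hat S_t .$$
Here $\|\hat S_t\|_{op}\le1$ and $\|\hat S_t\|_*\le2$. On the complex unit ball, $\hat\Phi_t$ is holomorphic and $\|\hat\Phi_t(\theta)\|\le\|\theta\|^2$. Set
$$\tau=\frac{\log j}{100},\qquad k=\Big\lceil\frac{\log j}{10\log(5\Lambda)}\Big\rceil,\qquad m=\lceil4\Lambda\rceil,\qquad p=mk,$$
$$U=e^{4\tau},\qquad q=e^{-\tau/(4\Lambda)},\qquad\rho=U^{-4}/4 .$$
The hypothesis on $j$ gives $m\le5\Lambda\le e^\tau$ and $k\le0.11\log j/\log(5\Lambda)$. It also gives
$$1-q\ \ge\ q-q^2\ \ge\ e^{-\tau/2}\,\frac{\tau}{4\Lambda}\ \ge\ \frac1U. \tag{3}$$
Since $\sum_th_t\ge\Lambda\log^2j\ge2p\tau$, we can group the last steps into $p$ consecutive blocks ending at $T$, each with $\sum h_t\in[\tau,2\tau]$.

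**Step 1: the linear part of a block.** We have $s_i(J_t)\le1-h_t/\Lambda+h_ts_i(\hat S_t)$. The AM–GM inequality gives
$$\prod_{i\le m}s_i(J_t)\le\Big(1-\frac{h_t}\Lambda+\frac{2h_t}m\Big)^m\le e^{-mh_t/(2\Lambda)} .$$
The left side is the norm of the $m$-th exterior power of $J_t$, so it is submultiplicative. The product $J$ of the matrices $J_t$ over a block thus has $s_m(J)\le q^2$. Truncating its SVD gives a matrix $J'$ with
$$\operatorname{rank}J'<m,\qquad\|J'\|_{op}\le U,\qquad\|J-J'\|_{op}\le q^2 .$$

**Step 2: the nonlinear part of a block.** Let $F$ be the composition of the steps in a block. Inside the unit ball, one step increases norms by a factor of at most $1+2h_t$. So for $\|\theta\|<1/U$ the orbit has norm at most $U\|\theta\|$, and $F$ is holomorphic there. Variation of constants gives
$$\|F(\theta)-J\theta\|\le2\tau e^{2\tau}(U\|\theta\|)^2\le U^3\|\theta\|^2 .$$
By Cauchy's estimate on the ball of radius $2\rho$, the map $F-J$ has Lipschitz constant at most $4U^3\rho=1/U$ on the ball of radius $\rho$. By (3), the map $N=F-J'$ is $q$-Lipschitz on this ball, and $N(0)=0$.

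**Step 3: a common parametrization.** Index the blocks by $b=1,\dots,p$. Let $\xi=(\xi_1,\dots,\xi_p)$, with $\xi_b$ in the complexified range of $J'_b$ and $\|\xi\|<\rho/U$. Define
$$H_0=0,\qquad H_b=\xi_b+N_b(H_{b-1}).$$
By induction and (3), $\|H_b\|<\rho/U+q\rho\le\rho$. So $H_p$ is a holomorphic function of at most $(m-1)p$ variables, bounded by $\rho$. Let $\mathcal E$ be the subspace that Lemma A.1 assigns to $H_p$ in degree $k$. Then
$$\dim\mathcal E\le\binom{m^2k}{k}\le(em^2)^k\le(5\Lambda)^{3k}\le j^{0.33}.$$

**Step 4: small neurons.** Let $\theta^0,\dots,\theta^p$ be the states of one neuron at the endpoints of the blocks, and let $\mu^2=\sum_{b<p}\|\theta^b\|^2$. Call the neuron *small* if $\mu\le\rho U^{-5}$.

For a small neuron take $\xi_b=J'_b\theta^{b-1}$. Then $\|\xi\|\le U\mu$ and $\theta^b=\xi_b+N_b(\theta^{b-1})$. Consequently,
$$\|\theta^p-H_p(\xi)\|\le q^p\|\theta^0\|\le e^{-k\tau}\|\theta^0\|,$$
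$$\operatorname{dist}(H_p(\xi),\mathcal E)\le2\rho\,(U^2\mu/\rho)^{k+1}\le2\mu U^{2-3k}\le2\mu U^{-k}.$$
The values $\mu^2$ of all neurons sum to at most $p\hat R^2$. The Frobenius distance of the small rows from $\mathcal E$ is therefore at most
$$\hat Re^{-k\tau}+2\sqrt p\,\hat Re^{-4k\tau}\le2\hat Re^{-k\tau},$$
where we used $2\sqrt{mk}\le(5\Lambda)^{3k}\le e^{3k\tau}$.

**Step 5: the other neurons.** Their number is at most
$$16p\hat R^2U^{18}\le16k\,j^{0.02}j^{0.72}\le j^{0.84},$$
because $\log j\ge160$. Since $j^{0.84}+j^{0.33}\le j$, undoing the rescaling gives $d_j(A_T)\le2Re^{-k\tau}$. This implies the stated bound. ∎

### B.2 Proof of Theorem 3.2

Put $h=\eta\lambda$ and $\alpha=1-h$. Let $s$ be minimal with $D:=(m+1)^s>j$, and let $n$ be minimal with $\rho:=\alpha^{n/6}\le D^{-3}$. We take $j$ large. Constants in $O(\cdot)$ depend only on $m$ and $h$.

**Step 1: available updates.** Let $V(w,v)=\sum_{i=1}^N\tanh(w\cdot x_i)(v\cdot c_i)$ with $\|x_i\|\le\sqrt2$, and call $\sum_i\|c_i\|$ its *cost*. Take the batch with inputs $\pm x_i$, and choose the labels so that the current residuals $g=f-y$ equal $\mp\lambda Nc_i$. Zero biases then remain zero, by symmetry. The mean $\mathbb E\|g\|$ equals $\lambda$ times the cost, and every neuron is updated by
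$$\theta\mapsto\alpha\theta+h\nabla V(\theta).$$
It thus suffices to specify potentials $V$ of cost at most $18m$. We use
$$\phi_1(t)=\tfrac13\big(8\tanh\tfrac t2-\tanh t\big)=t+O(t^5),\qquad\phi_3(t)=8\tanh\tfrac t2-4\tanh t=t^3+O(t^5).$$

**Step 2: a horseshoe.** A *register* consists of two pairs of coordinates, $(w,v)$ and $(w',v')$, of which the first is *active*. Put $x=(w+v)/(2\rho)$. The register is *ready* if $(w,v,w',v')$ is within $\rho^{9/2}$ of $(\rho x,\rho x,0,0)$. It *shows the symbol* $b\in\{0,1\}$ if, in addition, $|x-b|\le6\rho/h$.

A *cycle* has three parts:

1. one step with $V=v'\big(\phi_3(w)-\rho^2\phi_1(w)\big)$, of cost at most $15$;
2. $n$ steps with $V=\chi v'\phi_1(w')$, where $\alpha+h\chi=\alpha^{-1/2}$, so that $\chi\le2$ and the cost is at most $6$;
3. an exchange of the names of the two pairs.

Start from a register that shows a symbol. After part 1,
$$\tfrac12(w'+v')=\tfrac h2\rho^3(x^3-x)+O(\rho^{9/2})=O(\rho^4),$$
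and all coordinates are $O(\rho)$. Each step of part 2 multiplies $w'+v'$ by $\alpha^{-1/2}$. It multiplies $w$, $v$ and $w'-v'$ by numbers in $[0,\alpha]$. Its nonlinear error is $O(\rho^5)$ as long as the state is $O(\rho)$.

Since $\alpha^{-n/2}=\rho^{-3}$, these errors accumulate to $O(\rho^2)$ in $w'+v'$, and to $O(\rho^5)$ in the other coordinates. By induction the state does remain $O(\rho)$. Since $\alpha^n=\rho^6$, the register ends the cycle ready, with new value
$$x^+=\frac h{2\rho}(x^3-x)+O(\rho^{1/2}).$$
At the two endpoints of $|x-b|\le6\rho/h$, this value is $\mp3+o(1)$ if $b=0$, and $\pm6+o(1)$ if $b=1$.

Consider a path of ready states whose values cover $[-2,2]$. For either $b$, it has a subpath that shows $b$ and joins these two endpoint values. The image of the subpath under a cycle is again a path of ready states whose values cover $[-2,2]$. By induction, every finite sequence of symbols is shown, at the starts of successive cycles, by some orbit beginning on the segment $\{(\rho x,\rho x,0,0):|x|\le2\}$.

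**Step 3: the network.** Each neuron has $m$ registers, run in parallel. It also has further incoming weights $X\in(\mathbb R^{m+1})^{\otimes s}\cong\mathbb R^D$, which are initially zero. There are $D$ neurons, indexed by $(a_1,\dots,a_s)\in\{0,\dots,m\}^s$. Run cycles numbered $-T_0,\dots,s$.

By Step 2, we can choose initial states with the following behaviour. All registers show $1$ in the cycles up to $0$. In cycle $i\ge1$, register $c$ shows $b_{i,c}=\mathbf 1[a_i=c]$. The initial matrix has rank at most $m$.

Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. Let $S_{i,c}$ act as $e_0e_c^\top+e_ce_0^\top$ on the $i$-th tensor factor, and as the identity on the others. Write $S_{i,c}=\sum_z\epsilon_zzz^\top$ in an orthonormal eigenbasis, with $|\epsilon_z|\le1$. In the first step of cycle $i\ge1$, for each register $c$ with active pair $(w,v)$, add the potential
$$\frac v{2D}\sum_z\epsilon_z\big[\tanh(w+X\cdot z)+\tanh(w-X\cdot z)-2\tanh w\big].$$
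Its cost is at most $2$. Its gradient vanishes on $\{X=0\}$, so the orbits chosen above are unchanged. Along them, $v\tanh''(w)=-2\rho^2(b_{i,c}+O(\rho))$. The linearization of this step in $X$ is decoupled from the registers and equals
$$X\mapsto\alpha\Big(I-\varepsilon\sum_c\big(b_{i,c}+O(\rho)\big)S_{i,c}\Big)X,\qquad\varepsilon=\frac{2h\rho^2}{\alpha D}\in[\rho^3,1].$$
All other steps multiply $X$ by $\alpha$.

Finally, in the first step of cycle $0$, add the potential $\zeta v\tanh(X\cdot e_0^{\otimes s})$. Here $\zeta=\rho^{30s}$, and $v=\rho(1+O(\rho))$ is the active outgoing weight of register $1$. The only effect of this term is to set $X=h\zeta v\,e_0^{\otimes s}$. The total cost of any step is at most $17m+1\le18m$.

**Step 4: the final spectrum.** After this perturbation there remain $T'\le(s+1)(n+1)=O(s^2)$ steps, and $\alpha^{T'}\ge\rho^{7s}$. The linearized final value of $X$ is
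$$h\zeta v\,\alpha^{T'}\bigotimes_{i=1}^s\Big(e_0-\varepsilon\sum_c\big(b_{i,c}+O(\rho)\big)e_c\Big).$$
Form the $D\times D$ matrix with these rows. Factor $h\zeta v\alpha^{T'}$ out of each row, and the appropriate power of $-\varepsilon$ out of each column. What remains is entrywise within $O(s\rho)$ of $Y^{\otimes s}$, where $Y$ has rows $e_0,e_0+e_1,\dots,e_0+e_m$.

We have $\|Y^{-1}\|_{op}\le m+1$, so $s_D(Y^{\otimes s})\ge1/D$. The perturbation has norm $O(Ds\rho)=o(1/D)$. The least singular value of the linearized matrix is therefore at least
$$\tfrac12h\zeta\rho\cdot\rho^{7s}\cdot\rho^{3s}\cdot\tfrac1{2D}\ \ge\ 2\zeta\rho^{11s}.$$

It remains to bound the linearization error. Along the unperturbed orbits, each of the remaining steps has derivative of norm at most $\alpha^{-1/2}+O(\rho^2)$. Products of consecutive derivatives thus have norm at most $Q=\rho^{-4s}$. Second derivatives are $O(1)$ on the unit ball, because the costs are bounded. By variation of constants and induction, each perturbed orbit stays within $2Q\zeta$ of the unperturbed one, and the linearization error is
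$$O(T'Q^3\zeta^2)=\zeta\,O(s^2\rho^{18s}).$$
Even after summing over the $D$ neurons, this is smaller than $\zeta\rho^{11s}$. Hence
$$d_j(W_1)\ge s_D(W_1)\ge\rho^{41s}.$$
Now $\log(1/\rho)=3\log j+O(1)$ and $s=\log j/\log(m+1)+O(1)$, which gives the claimed bound. Throughout the run, $\|\Theta\|^2=O(D\rho^2)\le1$. ∎

## C Spectral Decay at Stationary Points

### C.1 Proof of Theorem 4.2

The case $k=0$ is trivial, so let $k\ge1$. Let $P$ be the spectral projection of $\lambda I+S$ onto its eigenvalues below $\lambda/2$, and let $Q=I-P$. Then $\operatorname{rank}P\le r$. The inverse $N$ of $\lambda I+S$ on the range of $Q$ has norm at most $2/\lambda$.

Put $\rho=\rho_0/(16\Lambda)$, so that $j_0=2R^2/\rho^2$. Let $\xi$ lie in the complexified range of $P$, with $\|\xi\|<\rho$. By Lemma 2.2, the map $\zeta\mapsto-NQ\Phi(\xi+\zeta)$ is a $\frac12$-contraction of the ball of radius $\rho$ into the ball of radius $\rho/2$. Its fixed point $H(\xi)$ is holomorphic in $\xi$, being a uniform limit of holomorphic iterates.

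A neuron with $\|\theta_a\|\le\rho/2$ satisfies $Q\theta_a=-NQ\Phi(\theta_a)+NQ\nabla_{\theta_a}\mathcal L_\lambda$. The contraction property gives
$$\|Q\theta_a-H(P\theta_a)\|\le4\|\nabla_{\theta_a}\mathcal L_\lambda\|/\lambda .$$
Let $T_k$ be the Taylor polynomial of $H$. By Lemma A.1,
$$\|H(P\theta_a)-T_k(P\theta_a)\|\le\|\theta_a\|(\|\theta_a\|/\rho)^k .$$
The polynomial $\xi+T_k(\xi)$ takes its values in a subspace of dimension at most $(k+1)^r\le\lfloor j/2\rfloor$.

Set aside the $\lceil j/2\rceil$ largest neurons. The others satisfy $\|\theta_a\|^2/\rho^2\le j_0/j\le1/4$. Summing the squares of each of the two errors and using the triangle inequality completes the proof. ∎

### C.2 Proof of Theorem 4.4(i)

**Step 1: reduction to a fixed dimension.** In this step $C$ depends only on $\lambda,B,G$. Stationarity gives $v_a=V(w_a)$ and $w_a=T(w_a)$, where
$$V(w)=-\tfrac1\lambda\mathbb E[\tanh(w\cdot u)g],\qquad T(w)=-\tfrac1\lambda\mathbb E[\tanh'(w\cdot u)(V(w)\cdot g)u].$$
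Put $\delta=1/(4B)$. On the tube $\|\operatorname{Im}w\|<4\delta$, both maps are odd, holomorphic and bounded by $C$.

Let $P$ project onto the top $m$ eigenvectors of $\mathbb E[\|g\|uu^\top]$, padding $u$ with zeros if necessary, and let $Q=I-P$. This matrix has trace at most $GB^2$. By Cauchy–Schwarz, on the tube,
$$\|QT(w)\|\le C\sup_{\|e\|=1}\mathbb E\big[\|g\|\,|Qe\cdot u|\big]\le CGB/\sqrt m .$$
Fix $m=m(\lambda,B,G)$ so that this is at most $\delta/2$. By Cauchy's estimate, $QT$ is then $\frac12$-Lipschitz on $\|\operatorname{Im}w\|<3\delta$.

Identify the range of $P$ with $\mathbb R^m$. For $\|\operatorname{Im}\xi\|<\delta$, the equation $\zeta=QT(\xi+\zeta)$ has a unique solution with $\|\zeta\|\le\delta$. This solution is odd and holomorphic in $\xi$. Define
$$w(\xi)=\xi+\zeta(\xi),\qquad F(\xi)=w(\xi)-T(w(\xi))\in\mathbb C^m,\qquad H(\xi)=\big(w(\xi),V(w(\xi))\big).$$
Each neuron $\theta_a$ equals $H(\xi)$ for a real zero $\xi$ of $F$ with $\|\xi\|\le\|\theta_a\|$. Also $\|H\|\le C$ on the ball of radius $\delta$. The map $F$ has two properties:

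- (a) It is odd and holomorphic on $\|\operatorname{Im}\xi\|<\delta$, it is real on $\mathbb R^m$, and $\|F(\xi)-\xi\|\le C$.
- (b) On a subspace of codimension at most $r$, we have $\|DF(0)\xi\|\ge\frac34\|\xi\|$.

For (b), note that $DF(0)=(I-\lambda^{-2}M^\top M)Dw(0)$ and $\|Dw(0)\xi\|\ge\|\xi\|$, and that $\lambda^{-2}M^\top M$ has at most $r$ eigenvalues above $1/4$. By Montel's theorem, the set $\mathcal F$ of all maps satisfying (a) and (b) is compact for locally uniform convergence.

**Step 2: a nontrivial equation survives.** Fix $F_*\in\mathcal F$. Let $y=(y_1,\dots,y_s)$ be the coordinates of the orthogonal projection of $\xi$ onto $\ker DF_*(0)$, so that $s\le r$. Let $\Pi$ project onto the range of $DF_*(0)$.

Apply the implicit function theorem with $F$ as a parameter. For $F$ near $F_*$, the zeros of $\Pi F$ in a fixed neighbourhood of $0$ form a holomorphic graph $\xi=\psi_F(y)$, which depends continuously on $F$. By uniqueness, $\psi_F$ is odd and real on real points. If $s=0$, the only nearby zero of $F$ is $0$, and statement $(*)$ below is immediate.

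Let $s\ge1$. Then $F_*\circ\psi_{F_*}\not\equiv0$. Indeed, the analytic set
$$\{\xi\in\mathbb R^m:F_*(\xi)=0,\ y_2=\dots=y_s=0\}$$
is symmetric, and it is compact by (a). If $F_*\circ\psi_{F_*}$ vanished identically, this set would coincide near $0$ with the odd arc $y_1\mapsto\psi_{F_*}(y_1,0)$. That contradicts Lemma A.2.

**Step 3: uniform Weierstrass division.** Write $y=(y_1,y')$. After a real rotation of $y$, some component $\varphi_F$ of $F\circ\psi_F$ is such that $\varphi_{F_*}(\cdot,0)$ has a zero of finite order $\nu$ at $0$.

By Rouché's theorem, there are $\delta_1,\delta_2>0$ and a neighbourhood $\mathcal N$ of $F_*$ with the following property. For $F\in\mathcal N$ and $\|y'\|<\delta_2$, the function $\varphi_F(\cdot,y')$ has exactly $\nu$ zeros in $|y_1|\le\delta_1$, all of modulus less than $\delta_1/2$. Let $p(\cdot,y')$ be the monic polynomial with these roots. Its coefficients are holomorphic in $y'$. Consider
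$$\frac1{2\pi i}\oint_{|z|=\delta_1}H(\psi_F(z,y'))\,\frac{p(z,y')-p(y_1,y')}{p(z,y')\,(z-y_1)}\,dz .$$
This is a polynomial of degree less than $\nu$ in $y_1$. Its coefficients are holomorphic in $y'$. They are uniformly bounded, since $|p|\ge(\delta_1/2)^\nu$ on the contour. By Cauchy's formula, the expression equals $H(\psi_F(y))$ whenever $p(y)=0$.

Applying Lemma A.1 to each coefficient gives constants $\varrho,C_*>0$ such that:

$(*)$ For every $F\in\mathcal N$ arising in Step 1 and every $k$, there is a subspace of dimension at most $\nu(k+1)^{r-1}$ that is within $C_*(\|\xi\|/\varrho)^{k+1}$ of $H(\xi)$ at all real zeros $\xi$ of $F$ with $\|\xi\|\le\varrho/2$.

**Step 4: conclusion.** Finitely many such neighbourhoods cover $\mathcal F$. So $(*)$ holds for all $F$ arising in Step 1, with $\nu,\varrho,C_*$ depending only on $r,\lambda,B,G$. For large $j$, set aside the $\lceil j/2\rceil$ largest neurons and take $k=\lfloor(j/(2\nu))^{1/(r-1)}\rfloor-1$. Then
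$$d_j(A)\le\frac{C_*R}{\varrho}\Big(\frac{2R^2}{\varrho^2j}\Big)^{k/2}.$$
Small values of $j$ are covered by $d_j(A)\le R$. ∎

### C.3 Proof of Theorem 4.4(ii)

Let $\omega$ be uniform on $\mathbb S^{r-1}$, and let $t=\omega\cdot e$ for a unit vector $e$. Let $P_p$ be the Gegenbauer polynomial of degree $p$ for this sphere, normalized by $P_p(1)=1$, so that $|P_p|\le1$. Let $\varphi_p(\omega)\in\mathbb R^{N_p}$ list an orthonormal basis of the spherical harmonics of degree $p$, divided by $\sqrt{N_p}$. We use the addition, Funk–Hecke and Rodrigues formulas (Atkinson & Han, 2012, Chapter 2):
$$\varphi_p(\omega)\cdot\varphi_p(e)=P_p(t),\qquad\mathbb E[F(t)\varphi_p(\omega)]=\mathbb E[F(t)P_p(t)]\,\varphi_p(e),$$
$$\mathbb E[F(t)P_p(t)]=\frac{\mathbb E[F^{(p)}(t)(1-t^2)^p]}{(r-1)(r+1)\cdots(r+2p-3)} .$$
Let $k$ be large and odd, and set
$$I=\{3,5,\dots,k\},\qquad D=\sum_{p\in I}N_p\asymp k^{r-1},\qquad\rho=k^{-r-1},\qquad\Gamma=\Big(\frac{\rho}{2(r+2k)}\Big)^k .$$

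**Step 1: nonvanishing coefficients.** Let $F(t)=t\tanh'(\rho t)$ and $p\in I$. The partial fraction expansion of tanh gives
$$T_p:=|\tanh^{(p)}(0)|=p!\sum_{n\in\mathbb Z}|\pi(n+\tfrac12)|^{-p-1},\qquad\sup_{\mathbb R}|\tanh^{(p+1)}|\le(p+1)T_p .$$
Here $T_p$ is a positive integer. On $[-1,1]$ it follows that
$$|F^{(p)}(t)-p\rho^{p-1}\tanh^{(p)}(0)|\le(p+1)^2\rho^pT_p\le\rho^{p-1}T_p .$$
So $F^{(p)}$ has constant sign and modulus at least $\rho^{p-1}$. Jensen's inequality gives $\mathbb E(1-t^2)^p\ge2^{-p}$. Hence $|\mathbb E[FP_p]|\ge\Gamma$. Let $\epsilon_p$ be the sign of $\mathbb E[FP_p]$.

**Step 2: a sphere of stationary neurons.** Put $\delta=\rho\Gamma/k$ and
$$h(t)=\rho t+\delta\sum_{p\in I}\epsilon_pP_p(t),\qquad\gamma_p=\mathbb E[t\tanh'(h(t))P_p(t)],\qquad\mu=\mathbb E[t\tanh h(t)].$$
We have $|h(t)-\rho t|\le\rho\Gamma/2$ and $|\tanh''|\le1$ on $\mathbb R$. Therefore $\epsilon_p\gamma_p\ge\Gamma/2$ for $p\in I$. Also $\gamma_1\to1/r$ and $\mu/\rho\to1/r$ as $k\to\infty$. Define
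$$\alpha_p=\sqrt{\frac{\delta\gamma_1}{\rho|\gamma_p|}},\qquad\kappa_p=\frac{\rho\alpha_p\gamma_p}{\gamma_1},\qquad c=\lambda\sqrt{\frac{\rho}{\mu\gamma_1}},\qquad\nu=\frac{c\mu}\lambda .$$
Then $c\to r\lambda$ and $\nu/\rho\to1$. Moreover,
$$\alpha_p\kappa_p=\delta\epsilon_p,\qquad\sum_{p\in I}\alpha_p^2\le1,\qquad\kappa_p^2\ge\frac{\rho\delta\Gamma}2,\qquad\sum_{p\in I}\kappa_p^2=o(\rho^2).$$

Use zero biases, and take the following inputs and neurons:
$$x(\omega)=\big(\omega,(\alpha_p\varphi_p(\omega))_{p\in I}\big),\qquad w(e)=\big(\rho e,(\kappa_p\varphi_p(e))_{p\in I}\big),\qquad v(e)=\nu e .$$
Then $w(e)\cdot x(\omega)=h(t)$ and $\|x\|^2\le2$. Given any finite set of directions $e$, choose the labels $y=f(\Theta,x(\omega))+c\omega$, so that $g=-c\omega$.

By Funk–Hecke, the stationarity equations for the weights read
$$\lambda\nu=c\mu,\qquad\lambda\rho=c\nu\gamma_1,\qquad\lambda\kappa_p=c\nu\alpha_p\gamma_p .$$
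They hold by construction. The bias gradients vanish because $h$ is odd and $\mathbb E\omega=0$. Orthogonality of the harmonics gives $M=-(c/r)[I_r,0]$, so the resonant rank is $r$. Finally, $\mathbb E\|g\|=c\le2r\lambda$.

**Step 3: choosing the neurons.** Let $\varphi=(\varphi_p)_{p\in I}$. Choose $e_1,\dots,e_D$ to maximize $|\det[\varphi(e_1),\dots,\varphi(e_D)]|$. By Cramer's rule, each $\varphi(\omega)$ is a combination of the vectors $\varphi(e_a)$ with coefficients in $[-1,1]$. So for every unit vector $z$,
$$\frac1D\le\mathbb E(\varphi(\omega)\cdot z)^2\le D\sum_a(\varphi(e_a)\cdot z)^2 .$$
The network with these $D$ neurons has $\|\Theta\|^2=O(D\rho^2)\le1$ and
$$s_D(W_1)\ge\min_{p\in I}|\kappa_p|/D\ge\exp(-Ck\log k),$$
with $C$ depending only on $r$. Take the least odd $k$ with $D>j$. Then $k=O(j^{1/(r-1)})$, which gives the stated bound.

**Step 4: a finite dataset.** The contribution of an example to the loss gradient and to $M$ is continuous in $\omega$ and linear in the residual. By Carathéodory's theorem, the mean of these contributions is a convex combination of their values at finitely many points $\omega_1,\dots,\omega_N$, with weights $\pi_i$. Use the inputs $x(\omega_i)$, with labels that give the residuals $-cN\pi_i\omega_i$. The gradient, the matrix $M$ and the mean $\mathbb E\|g\|$ are unchanged, so $\Theta$ is a stationary point with the required properties. ∎
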